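# The Types Needed for Full Higher-Order Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures that enumerate complete sets of higher-order unifiers introduce fresh variables of arbitrary types. We determine which types are needed, in the simply typed λ-calculus with one base type $\iota$ and a constant $\mathsf a:\iota$. For the flex-flex pair $F\,X\overset{?}{=}G\,\mathsf a$ there are, up to retracts of products, exactly three answers, depending on the type of $X$. If $X$ is functional, every complete set of unifiers contains variables of unbounded order. If $X:\iota\to\iota\to\iota$, a set of types suffices for this one third-order pair only if it suffices for every unification problem. Second-order problems, by contrast, need only second-order variables. We also prove a dichotomy for pairs with distinct heads, each applied to at least one closed ground argument, where arguments and constants have order at most two. Order three suffices if no argument copies a parameter, and no order suffices otherwise.

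## 1. Introduction

A unification procedure instantiates the variables it is given, and it creates new ones for the parts of a solution that the problem leaves open. In first-order unification, the types of these variables are never in doubt. Huet's preunification [5] also stays within the order of its input, but it leaves flex-flex pairs unsolved. Calculi such as λ-superposition [1] ask for more, namely a complete set of unifiers (CSU).

The procedure of Jensen and Pietrzykowski (JP) [8] enumerates a CSU, and so does its refinement by Vukmirović, Bentkamp, and Nummelin (VBN) [17]. Both rely on the *iteration* binding
$$F\mapsto\lambda\bar x.\,H\,\bar x\,\bigl(\lambda\bar y.\,x_i\,(G_1\,\bar x\,\bar y)\ldots(G_m\,\bar x\,\bar y)\bigr),$$
in which neither the number nor the types of the variables $\bar y$ are constrained. VBN identify it as their most explosive binding. They confine it to flex-flex pairs and bypass it with oracles, including one for their new *solid* fragment.

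This raises a question that, to our knowledge, has not been studied: which of these types does a CSU need? One might expect a bound in terms of the problem. A unifier can mention a variable of enormous type, but a CSU only has to contain a more general unifier. The enormous variable could perhaps be hidden in the instance of a modest one.

We show that this expectation fails on the very example that VBN use to introduce flex-flex pairs, $F\,X\overset{?}{=}G\,\mathsf a$. All our results assume a single base type $\iota$.

First, for each type of $X$, we characterize the sets of types over which this pair has a CSU (Section 3, with proofs in Sections 4 and 5). There are exactly three cases. In the hardest, which includes $X:\iota\to\iota\to\iota$, every simple type must be a retract of a product of the permitted types. One third-order pair is thus as demanding as all of higher-order unification.

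Second, we deduce that the JP and VBN procedures lose completeness under any bound on the order of $\bar y$, already for $X:\iota\to\iota$. The obstacle lies in the unifiers, so no other choice of simply typed bindings can keep the order bounded. Order three is the lowest at which this can happen, since second-order problems have second-order CSUs (Section 5).

Last, we locate the cause just outside the solid fragment (Section 6). Consider two distinct heads, each applied to at least one closed ground argument, with arguments and constants of order at most two. Such a pair has a CSU of bounded order exactly when no argument uses one of its parameters twice.

## 2. Background

We work in the simply typed λ-calculus with one base type $\iota$. The signature contains a constant $\mathsf a:\iota$ and is otherwise arbitrary. The *order* of $\iota$ is $1$, and the order of $\alpha_1\to\cdots\to\alpha_n\to\iota$ is one more than the largest order of an $\alpha_i$. We abbreviate $\iota\to\cdots\to\iota\to\iota$ with $r$ arguments to $\iota^r\to\iota$.

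As in [17], free variables ($F,G,H,K,X,Y$) are distinguished from bound variables. A bound variable outside its binder is *loose*. A term is *closed* if it has no loose variables and *ground* if it has no free variables. Each type has a closed ground *dummy* term $\lambda\bar z.\,\mathsf a$. Substitutions map free variables to closed terms, and $t[s/x]$ denotes capture-avoiding replacement of a loose variable or constant $x$.

Terms are taken modulo $\alpha\beta\eta$ and represented in η-long β-normal form. A *node* is an occurrence of a subterm of type $\iota$. It has the form $h\,(\lambda\bar v_1.\,t_1)\ldots(\lambda\bar v_n.\,t_n)$. We call it an *$h$-node* with *children* $t_1,\dots,t_n$, and say that it *binds* $\bar v_j$ at its $j$th argument.

A *problem* $E$ is a finite set of constraints between closed terms. A set $U$ of unifiers of $E$ is a *CSU* if for each unifier $\varrho$ there are $\sigma\in U$ and $\theta$ such that $\varrho Y=\theta\sigma Y$ for all free variables $Y$ of $E$. The free variables of the terms $\sigma Y$ are the *auxiliary variables* of $\sigma$.

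**Remark 2.1.** Up to renaming of auxiliary variables, this is the notion of CSU in [17]. Given $\varrho$, $\sigma$, and $\theta$ as above, we always rename the auxiliary variables of $\sigma$ to new ones and let $\theta$ map only these. Then $\theta$ is idempotent and does not map any previously chosen variable.

**Definition 2.2.** Let $\mathcal T$ be a set of types. A term is *over* $\mathcal T$ if its free variables have types in $\mathcal T$. A unifier is *over* $\mathcal T$ if its auxiliary variables do.

- $\mathcal T$ *suffices* for $E$ if $E$ has a CSU whose members are over $\mathcal T$.
- $\mathcal T$ *represents* a type $\tau$ if there are a closed term $D:\tau$ over $\mathcal T$ and a substitution $\theta$ such that $\theta D$ is a free variable.

The second condition says that $\tau$ is a retract of a finite product of types from $\mathcal T$, with $\theta$ as the encoder and $D$ as the decoder.

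For single types, we write $\alpha\lhd\beta$ if there are closed ground terms $\mathit{enc}:\alpha\to\beta$ and $\mathit{dec}:\beta\to\alpha$ with $\mathit{dec}\,(\mathit{enc}\,z)=z$. This relation is reflexive and transitive. If $\mathcal T$ represents $\beta$ by $\theta D=K$, it also represents $\alpha$: take $\mathit{dec}\,D$ and compose $\theta$ with $\{K\mapsto\mathit{enc}\,K'\}$.

**Lemma 2.3.** *If $\mathcal C$ suffices for $E$ and $\mathcal T$ represents every type in $\mathcal C$, then $\mathcal T$ suffices for $E$.*

*Proof.* Let $\sigma$ be a unifier over $\mathcal C$. For each auxiliary variable $K$, choose $D_K$ over $\mathcal T$ and $\theta_K$ with $\theta_KD_K=K$, using disjoint variables in different $D_K$. Replacing each $K$ by $D_K$ yields a unifier over $\mathcal T$. The $\theta_K$ together instantiate it to $\sigma$. ∎

We use Church tuples. For $\bar v$ of types $\bar\alpha$, the tuple $\langle\bar v\rangle=\lambda k.\,k\,\bar v$ has type $\langle\bar\alpha\rangle=(\bar\alpha\to\iota)\to\iota$. The projections $\mathit{pr}_i=\lambda c\,\bar u.\,c\,(\lambda\bar v.\,v_i\,\bar u)$ satisfy $\mathit{pr}_i\,\langle\bar v\rangle=v_i$. A type is *binary* if it has at most two argument types and these are binary.

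The *pure* types are $\kappa_0=\iota$ and $\kappa_{n+1}=\kappa_n\to\iota$.

**Lemma 2.4.** *Let $\alpha$ be a type.*

1. *There is a binary type $\beta$ with $\alpha\lhd\beta$.*
2. *If $\alpha\ne\iota$, then $(\iota\to\iota)\lhd\alpha$.*
3. *If $\alpha$ is not pure, then $\gamma\lhd\alpha$ or $(\gamma\to\iota)\lhd\alpha$, where $\gamma=\iota^2\to\iota$.*

*Proof.* Converting arguments one by one and supplying dummies for the remaining ones shows that
$$m\le n\ \text{ and }\ \alpha_i\lhd\beta_i\text{ for }i\le m\quad\text{imply}\quad(\bar\alpha_m\to\iota)\lhd(\bar\beta_n\to\iota).\tag{$*$}$$
In particular, $\iota\lhd\beta$ for every $\beta$, and (2) follows. Tuples give $\beta\lhd((\beta\to\iota)\to\iota)$ and $(\beta_1\to\beta_2\to\delta)\lhd(\langle\beta_1,\beta_2\rangle\to\delta)$ for any type $\delta$.

For (1), make the argument types binary by induction and $(*)$, and then pair them up repeatedly.

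For (3), if $\alpha$ has at least two arguments, then $\gamma\lhd\alpha$ by $(*)$. Otherwise $\alpha=\beta\to\iota$ with $\beta$ not pure, and we use induction. From $\gamma\lhd\beta$ we get $(\gamma\to\iota)\lhd\alpha$. From $(\gamma\to\iota)\lhd\beta$ we get $\gamma\lhd((\gamma\to\iota)\to\iota)\lhd\alpha$. ∎

## 3. The Classification

For a type $\alpha$, let
$$E_\alpha=\{F\,X\overset{?}{=}G\,\mathsf a\},\qquad X:\alpha,\quad F:\alpha\to\iota,\quad G:\iota\to\iota.$$

**Definition 3.1.** The *thin* types are defined inductively. A type $\alpha_1\to\cdots\to\alpha_n\to\iota$ with $n\ge0$ is thin if each $\alpha_i$ is either $\iota$ or a one-argument type $\beta\to\iota$ with $\beta$ thin.

All pure types and all types of order at most two are thin.

**Theorem 3.2.** *Let $\mathcal C_\alpha$ be the set of*

- *all types of order at most two, if $\alpha=\iota$;*
- *all thin types, if $\alpha$ is pure and $\alpha\neq\iota$;*
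- *all types, if $\alpha$ is not pure.*

*A set $\mathcal T$ of types suffices for $E_\alpha$ if and only if it represents every type in $\mathcal C_\alpha$.*

The set of all types suffices for every problem. Lemma 2.3 therefore gives the following.

**Corollary 3.3.** *A set of types suffices for the third-order problem $E_{\iota\to\iota\to\iota}$ if and only if it suffices for every unification problem.*

### Comparison of the Three Cases

The three conditions in Theorem 3.2 are strictly increasing in strength.

**Lemma 3.4.**

1. *For $n\ge1$, the types of order at most $n$ do not represent $\kappa_n$.*
2. *The thin types do not represent $(\iota^2\to\iota)\to\iota$.*

*Proof.* (1) Consider the full set-theoretic model in which $\iota$ has $N\ge2$ elements, with constants interpreted arbitrarily. If $\theta D=K$, then $D$ defines a surjection from the product of the domains of its free variables onto the domain of $\kappa_n$.

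Let $\exp_0(N)=N$ and $\exp_{j+1}(N)=2^{\exp_j(N)}$. The domain of $\kappa_n$ has at least $\exp_n(N)=\exp_{n-1}(2^N)$ elements. By induction on $n$, a fixed finite product of types of order at most $n$ has at most $\exp_{n-1}(N^c)$ elements, with $c$ independent of $N$. For large $N$ there is no surjection.

(2) Suppose that $\theta D=K$, where $D$ is over the thin types and $K:(\iota^2\to\iota)\to\iota$. Replace all constants other than $\mathsf a$ by dummies. Do the same for all free variables other than $K$ in the range of $\theta$. The equation is preserved.

Let $H$ be a free variable of $D$. By induction from the root, each head in $\theta H$ is $K$, has type $\iota$, or has type $\beta\to\iota$ with $\beta$ thin. So every node has at most one child, and $\theta H$ has only one leaf. Hence each occurrence of $K$ has the form $K\,(\lambda u\,v.\,t)$ with $u$ or $v$ absent from $t$.

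Since $K$ does not occur in $D$, this property holds for $\theta D$ before normalization, and β-reduction preserves it. But it fails for the normal form $\lambda l.\,K\,(\lambda u\,v.\,l\,u\,v)$. ∎

### Consequences for Iteration

**Corollary 3.5.** *Let $\alpha\ne\iota$. Every CSU of $E_\alpha$ has auxiliary variables of unbounded order. If the variables $\bar y$ of iteration are restricted to order at most $b$, for any $b$, then the JP and VBN procedures are incomplete on $E_\alpha$. This holds without oracles and with any oracles that do not raise the maximal order of variables.*

*Proof.* The first claim follows from Theorem 3.2 and Lemma 3.4(1). For the second, let $k$ be the maximum of $b+2$ and the order of $F$. When applied to variables of order at most $k$, projection, imitation, elimination, identification, and restricted iteration introduce only variables of order at most $k$. So all computed unifiers are over types of order at most $k$. ∎

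### Examples

The following examples show when a high type can be hidden. In both, $K$ has the fourth-order type $\kappa_3$.

**Example 3.6.** The pair $F\,(\lambda u.\,\mathsf f\,u)\overset{?}{=}G\,\mathsf a$ has the unifier
$$F\mapsto\lambda x.\,K\,(\lambda k.\,x\,(k\,(x\,\mathsf a))),\qquad G\mapsto\lambda y.\,K\,(\lambda k.\,\mathsf f\,(k\,(\mathsf f\,y))).$$
It is an instance of the unifier $\{F\mapsto\lambda x.\,H\,x\,\mathsf a,\ G\mapsto\lambda y.\,H\,\mathsf f\,y\}$, in which $H$ has order three.

**Example 3.7.** The pair $F\,(\lambda u.\,\mathsf g\,u\,u)\overset{?}{=}G\,\mathsf a$ has the unifier
$$F\mapsto\lambda x.\,K\,(\lambda k.\,x\,(k\,(x\,\mathsf a))),\qquad G\mapsto\lambda y.\,K\,\bigl(\lambda k.\,\mathsf g\,(k\,(\mathsf g\,y\,\mathsf a))\,(k\,(\mathsf g\,\mathsf a\,\mathsf a))\bigr).$$
Here $G$ singles out one of four copies of a leaf. A more general unifier can do this only if it has one $x$ nested inside the other. Yet $k$ must be bound above the outer $x$ and applied between the two. The proof of Theorem 6.1 shows that every more general unifier has a variable of order at least four.

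## 4. Proof of Necessity

This section proves the "only if" direction of Theorem 3.2. We start from the η-long form of a variable $K$ and replace every second head by a parameter $x$, which is instantiated by a copying term. As in Example 3.7, we use $G$ to single out one copy of each $x$-node. This forces every more general unifier to nest its occurrences of $x$ in the same way. The nesting lets us put the removed binders back and recover $K$.

Fix $r\ge1$ and a bound variable $x:\iota^r\to\iota$. A *body* is a term of type $\iota$ with no loose variables other than $x$.

Let $p$ be a node of a body, and let $p_1,\dots,p_k$ be the $x$-nodes strictly above it, listed from the root. Suppose that $p$ lies in argument $j_i$ of $p_i$. Then $(p_1,j_1),\dots,(p_k,j_k)$ is the *path* of $p$, and $k$ is its *level*.

### Tracing Nodes

**Definition 4.1.** Let $S$ be a body. For each $x$-node $p$ and each $j\le r$, take a new base type $\nu_{p,j}$ and a variable $z_{p,j}:\nu_{p,j}$. For a node $p$ with path $(p_i,j_i)_{i\le k}$, let $\bar z_p=z_{p_1,j_1}\ldots z_{p_k,j_k}$.

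The closed term $S^\circ$ is obtained by replacing each node $p$ of $S$ as follows:
$$\begin{aligned}x\,t_1\ldots t_r&\ \rightsquigarrow\ \mathsf b_p\,\bar z_p\,(\lambda z_{p,1}.\,t_1^\circ)\ldots(\lambda z_{p,r}.\,t_r^\circ),\\ h\,\bar s&\ \rightsquigarrow\ \mathsf c_p\,\bar z_p\,(h\,\bar s^\circ)\qquad(h\ne x).\end{aligned}$$
Here $\mathsf b_p$ and $\mathsf c_p$ are new constants of the required types. A node with either head is *labeled* by $p$. Its first $k$ arguments are its *names*. The remaining $r$ arguments of a $\mathsf b$-node are its *branches*.

An *interpretation* replaces the new base types by types over $\iota$, and the new constants by terms of the resulting types. These terms may have loose variables. An interpretation preserves $\alpha\beta\eta$-equality. It commutes with a substitution $\theta$ over the original language if $\theta$ maps no free variable of the replacing terms.

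For the next four lemmas, let $S$ and $R$ be bodies with $\theta S=R$. We write $R^\circ$ for the normal form of $\theta S^\circ$.

**Lemma 4.2.** *Every subterm of $R^\circ$ of type $\nu_{p,j}$ is a variable bound by a $\mathsf b_p$-node at its $j$th branch. Deleting the $\mathsf c$-nodes of $R^\circ$ and turning its $\mathsf b$-nodes into $x$-nodes yields $R$.*

*Proof.* By induction from the root, each head in $R^\circ$ is a new constant, a symbol whose type is built from $\iota$ alone, or a variable bound at a branch of a $\mathsf b$-node. This gives the first claim.

For the second, interpret every $\nu_{p,j}$ as $\iota$, every $\mathsf c_p$ as $\lambda\bar z\,u.\,u$, and every $\mathsf b_p$ as $\lambda\bar z\,\bar f.\,x\,(f_1\,\mathsf a)\ldots(f_r\,\mathsf a)$. This sends $S^\circ$ to $S$, and hence $R^\circ$ to $R$. ∎

We identify the nodes of $R$ with the nodes of $R^\circ$ other than $\mathsf c$-nodes. Paths in $R^\circ$ are defined with $\mathsf b$-nodes in the role of $x$-nodes. A labeled node of $R^\circ$ *sees* the $\mathsf b$-nodes that bind its names. It is *full* if it sees every $\mathsf b$-node above it.

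**Lemma 4.3.** *Let $\xi$ be a full node whose label has path $(p_i,j_i)_{i\le k}$ in $S$. Then $\xi$ has path $(\xi_i,j_i)_{i\le k}$ in $R^\circ$, where $\xi_i$ has label $p_i$ and binds the $i$th name of $\xi$. Every $\xi_i$ is full.*

*Proof.* By Lemma 4.2, the $i$th name of $\xi$ is bound at branch $j_i$ of a node $\xi_i$ with label $p_i$. The $\xi_i$ are distinct because their labels are. Since $\xi$ is full, they are all the $\mathsf b$-nodes above $\xi$.

By Lemma 4.2 again, $\xi_i$ sees nodes labeled $p_1,\dots,p_{i-1}$. These nodes are above $\xi$, so they are $\xi_1,\dots,\xi_{i-1}$. Hence the $\xi_i$ occur in the stated order, and each of them is full. ∎

### Recovering a Variable

Let $K:\tau$ be a free variable with η-long form $\lambda\bar l.\,M$. The root of $M$ has depth $0$ and head $K$. The nodes of depth $1$ have heads among $\bar l$. The head of every deeper node is bound by its grandparent. For example, $\tau=\kappa_3$ gives $M=K\,(\lambda k.\,l\,(\lambda v.\,k\,v))$.

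Call $\tau$ *$r$-narrow* if every node of odd depth in $M$ has at most $r$ children. Thin types are $1$-narrow, and binary types are $2$-narrow.

**Definition 4.4.** Let $\tau$ be $r$-narrow. A *skeleton* of $K$ is obtained from $M$ in two steps:

1. Replace each node $h\,(\lambda\bar v_1.\,t_1)\ldots(\lambda\bar v_n.\,t_n)$ of odd depth by $x\,t_1\ldots t_n\,e_{n+1}\ldots e_r$.
2. Wrap the result in zero or more *padding nodes* $x\,\square\,e_2\ldots e_r$.

The *fillers* $e_j$ are closed ground terms, chosen freely at each node.

The first step removes the variables bound at odd depths together with all their occurrences, so a skeleton is a body.

**Lemma 4.5.** *Let $R$ be a skeleton of $K:\tau$, and let $S$ be over $\mathcal T$. If the $\mathsf b$-nodes of $R^\circ$ are full and have distinct labels, then $\mathcal T$ represents $\tau$.*

*Proof.* We define an interpretation that sends $R^\circ$ to $M$. Suppose that $p$ labels the $\mathsf b$-node $\xi$ standing for the node $h\,(\lambda\bar v_1.\,t_1)\ldots(\lambda\bar v_n.\,t_n)$ of $M$. Since labels are distinct, $p$ determines this node. For $j\le n$, interpret $\nu_{p,j}$ as the type of $\langle\bar v_j\rangle$. Interpret $\mathsf b_p$ as
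$$\lambda z_1\ldots z_k\,\bar f.\ h'\,(\lambda\bar v_1.\,f_1\,\langle\bar v_1\rangle)\ldots(\lambda\bar v_n.\,f_n\,\langle\bar v_n\rangle),$$
where $h'$ is chosen as follows.

If $h$ is among $\bar l$, let $h'=h$. Otherwise $h$ is the $i$th variable, for some $i$, that the grandparent binds at the argument leading to this node. Then let $h'=\mathit{pr}_i\,z_k$. The grandparent corresponds to the nearest $\mathsf b$-node above $\xi$. By Lemma 4.3, that node binds the last name of $\xi$. Thus $z_k$ has the required tuple type.

Interpret all remaining types $\nu_{p,j}$ as $\iota$, all remaining $\mathsf b_p$ as $\lambda\bar z\,\bar f.\,f_1\,\mathsf a$, and all $\mathsf c_p$ as $\lambda\bar z\,u.\,u$.

In $R^\circ$, this interpretation removes the $\mathsf c$-nodes, the padding, and the fillers. It restores the binders of $M$, replaces the corresponding names by the tuples of the restored variables, and reduces each $h'$ to $h$. So it sends $R^\circ$ to $M$.

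Let $S'$ be the image of $S^\circ$. Then $D=\lambda\bar l.\,S'$ is closed and over $\mathcal T$, and $\theta D=\lambda\bar l.\,M=K$. ∎

### Forcing Full Nodes

Let $d=\lambda u_1\ldots u_r.\,\Delta$ be a closed term of the type of $x$. Assume that $\Delta$ contains no λ, contains some $u_j$, and is not itself one of the $u_j$. The occurrences of the $u_j$ in $\Delta$ are its *slots*, and the other nodes of $\Delta$ are *proper*.

A *choice* for a node with path $(p_i,j_i)_{i\le k}$ is a sequence $w=w_1\ldots w_k$ in which $w_i$ is a slot of $u_{j_i}$. The term $S[d/x]$ contains one copy of each node $p$ of $S$ for each choice for $p$. The nodes of $S[d/x]$ therefore have unique addresses:

- $(p,w)$, where $p$ is not an $x$-node;
- $(p,w,o)$, where $p$ is an $x$-node and $o$ is a proper node of $\Delta$.

Let $\mathsf m:\iota\to\iota$ be a new constant. A *marking* of a term $N$ is a term $N^*$ with $N^*[\lambda u.\,u/\mathsf m]=N$. It arises by inserting occurrences of $\mathsf m$ above nodes of $N$, and it is determined by the number inserted above each node.

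Let $\xi$ be a node of $R^\circ$ with label $p_\xi$, and let $w$ be a choice for $\xi$. We write $w|\xi$ for the sequence whose $i$th entry is the entry of $w$ at the node binding the $i$th name of $\xi$. By Lemma 4.2, this is a choice for $p_\xi$. It depends only on the entries of $w$ at the nodes that $\xi$ sees.

**Lemma 4.6.** *Let $S^*$ and $R^*$ be markings of $S[d/x]$ and $R[d/x]$, and let $\mu$ and $\mu'$ count their marks at each address. Suppose that $\theta S^*=R^*$ and that $\theta$ maps no free variable of $d$.*

1. *If $\xi$ is a $\mathsf b$-node and $o$ is a proper node of $\Delta$ other than the root, then $\mu'(\xi,w,o)=\mu(p_\xi,w|\xi,o)$.*
2. *If $\zeta$ is a node of $R$ that is not an $x$-node, then $\mu'(\zeta,w)=\sum_\xi\mu(p_\xi,w|\xi)$. The sum ranges over the chain of $\mathsf c$-nodes directly above $\zeta$ in $R^\circ$.*

*Proof.* Let $\Delta$ have $c$ slots. Interpret every $\nu_{p,j}$ as $\iota^c\to\iota$, and represent the slots $s$ by the $c$ projections $\underline s$ of this type. Applying a name to $c$ terms then performs a case distinction, and nesting gives case distinctions on sequences of names. Interpret
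$$\mathsf c_p\ \text{ as }\ \lambda\bar z\,u.\ \text{case }\bar z\text{ of }w\Rightarrow\mathsf m^{\mu(p,w)}\,u,\qquad \mathsf b_p\ \text{ as }\ \lambda\bar z\,\bar f.\ \text{case }\bar z\text{ of }w\Rightarrow\Delta_{p,w}.$$
The term $\Delta_{p,w}$ is $\Delta$ with $\mu(p,w,o)$ marks above each proper node $o$, and with $f_j\,\underline s$ in place of each slot $s$ of $u_j$. Sequences $w$ that are not choices for $p$ return $\mathsf a$.

Evaluated from the root, this interpretation sends $S^\circ$ to $S^*$. Hence it sends $R^\circ$ to $\theta S^*=R^*$. When $R^\circ$ is evaluated from the root, the copy of $\xi$ with choice $w$ receives the names $w|\xi$. Counting the marks that it produces gives both equations. ∎

**Lemma 4.7.** *Let $d=\lambda\bar u_r.\,g\,\mathsf a\,\bar u_r\,\bar u_r$, where $g$ is a constant or a free variable, and let $\tau$ be $r$-narrow. There are a body $R$ and a term $T$ with $T[\mathsf a/y]=R[d/x]$ that have the following property. If $S$ is a body over $\mathcal T$, the substitution $\theta$ does not map $g$, and*
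$$T'[\mathsf a/y]=S[d/x],\qquad\theta S=R,\qquad\theta T'=T,$$
*then $\mathcal T$ represents $\tau$.*

*Proof.* Let $R$ be the skeleton of a fresh $K:\tau$ with fillers $\mathsf a$ and $\ell$ padding nodes, where $2^\ell$ exceeds the number of nodes of $M$. Each $u_j$ has two slots, so the choices for a node of level $k$ are the bit strings of length $k$.

Assign to the $x$-nodes $\xi$ of $R$ choices $w_\xi$ that are pairwise distinct as bit strings. This is possible because the padding nodes have distinct levels below $\ell$, and all other $x$-nodes have level at least $\ell$. Let $o$ be the occurrence of $\mathsf a$ in $d$. Obtain $T$ from $R[d/x]$ by putting $y$ at each address $(\xi,w_\xi,o)$.

Given $S$, $T'$, and $\theta$, apply Lemma 4.6(1) to the markings $T'[\mathsf m\,\mathsf a/y]$ and $T[\mathsf m\,\mathsf a/y]$. For each $\mathsf b$-node $\xi$, we get
$$\mu(p_\xi,w|\xi,o)=\begin{cases}1&\text{if }w=w_\xi,\\0&\text{otherwise.}\end{cases}$$
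If $\xi$ did not see some $\mathsf b$-node above it, flipping the corresponding bit of $w_\xi$ would change the right-hand side but not the left. So $\xi$ is full, and $w|\xi=w$ by Lemma 4.3.

It follows that $w_\xi$ is the only choice $w$ for $p_\xi$ with $\mu(p_\xi,w,o)=1$. The label $p_\xi$ thus determines $w_\xi$, and hence $\xi$. Lemma 4.5 applies. ∎

If $g$ is a constant, this lemma is directly a statement about the unifiers of $F\,d\overset{?}{=}G\,\mathsf a$. With Lemmas 2.3 and 2.4(1), it shows that Corollary 3.3 also holds for the pair $F\,(\lambda u\,v.\,\mathsf g\,\mathsf a\,u\,v\,u\,v)\overset{?}{=}G\,\mathsf a$.

In $E_\alpha$, a more general unifier may also generalize the value of $X$. The last lemma removes this freedom.

**Lemma 4.8.** *Let $s:\alpha\to\iota$ and $t:\alpha$ be closed, let $T[\mathsf a/y]=s\,t$, and let $\theta$ be idempotent. There is a term $T'$ with $T'[\mathsf a/y]=s\,(\theta t)$ and $\theta T'=\theta T$. The same holds with $(\theta s)\,t$ in place of $s\,(\theta t)$.*

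*Proof.* Obtain $\hat t$ from $t$ by replacing each free variable $Y$ by a fresh copy $\hat Y$. Identifying variables creates no redexes, so the normal form of $s\,\hat t$ is that of $s\,t$ with hats on some heads. Put the same hats on $T$. The result $\hat T$ satisfies $\hat T[\mathsf a/y]=s\,\hat t$.

Let $T'$ be $\hat T$ with each $\hat Y$ replaced by $\theta Y$. The first equation is immediate, and the second follows from idempotence. The other claim is symmetric. ∎

*Proof of Theorem 3.2, "only if".* Suppose that $\mathcal T$ suffices for $E_\alpha$.

**Case $\alpha\ne\iota$.** Let $r=1$ if $\alpha$ is pure and $r=2$ otherwise, and let $\gamma=\iota^r\to\iota$. Thin types are $1$-narrow, and by Lemma 2.4(1) every type is a retract of a $2$-narrow one. So it is enough to show that $\mathcal T$ represents each $r$-narrow type $\tau$.

Take $d$, $R$, and $T$ from Lemma 4.7, with $g$ a fresh free variable. By Lemma 2.4, one of the two retractions in the following table exists. Define $\varrho$ by $\varrho G=\lambda y.\,T$ and the corresponding row.

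| Retraction | $\varrho F$ | $\varrho X$ |
|---|---|---|
| $\gamma\lhd\alpha$ | $\lambda x'.\,R[\mathit{dec}\,x'/x]$ | $\mathit{enc}\,d$ |
| $(\gamma\to\iota)\lhd\alpha$ | $\lambda x'.\,\mathit{dec}\,x'\,d$ | $\mathit{enc}\,(\lambda x.\,R)$ |

In both rows $(\varrho F)\,(\varrho X)=R[d/x]$, so $\varrho$ is a unifier. Take a unifier $\sigma$ over $\mathcal T$ and a substitution $\theta$ that instantiates it to $\varrho$.

In the first row, let $S=(\sigma F)\,(\mathit{enc}\,x)$, so that $S[d/x]=(\sigma F)\,(\theta\sigma X)$. In the second, let $S=\mathit{dec}\,(\sigma X)\,x$, so that $S[d/x]=(\theta\sigma F)\,(\sigma X)$. In either case, $S$ is a body over $\mathcal T$ and $\theta S=R$.

Lemma 4.8, applied to the term $(\sigma G)\,y$, gives $T'$ with $T'[\mathsf a/y]=S[d/x]$ and $\theta T'=T$. By Lemma 4.7, $\mathcal T$ represents $\tau$.

**Case $\alpha=\iota$.** It is enough to represent $\iota^n\to\iota$ for each $n\ge1$. Let $H$ and $K$ have this type, and let $t_i$ be $K\,\mathsf a\ldots\mathsf a$ with its $i$th argument replaced by $y$. Consider the unifier
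$$\varrho=\{X\mapsto K\,\mathsf a\ldots\mathsf a,\ \ F\mapsto\lambda u.\,H\,u\ldots u,\ \ G\mapsto\lambda y.\,H\,t_1\ldots t_n\},$$
and take $\sigma$ and $\theta$ as before. The second claim of Lemma 4.8 gives a term $H\,t'_1\ldots t'_n$ with $t'_i[\mathsf a/y]=\sigma X$ and $\theta t'_i=t_i$.

Let $W$ be $\sigma X$ with its occurrences of $\mathsf a$ replaced by distinct loose variables $\bar v$. Then $\theta W=K\,c_1\ldots c_n$, where each $c_i$ is $\mathsf a$ or one of $\bar v$. Each $t'_i$ arises from $W$ by assigning $\mathsf a$ or $y$ to the variables $\bar v$. Since $\theta t'_i=t_i$, this assignment turns $c_i$ into $y$ and every other $c_j$ into $\mathsf a$.

Hence $c_1,\dots,c_n$ are distinct variables. Abstract $W$ over them and replace the remaining $\bar v$ by $\mathsf a$. The result $D$ is over $\mathcal T$, and $\theta D=K$. ∎

## 5. Proof of Sufficiency

By Lemma 2.3, it remains to show that $\mathcal C_\alpha$ suffices for $E_\alpha$. This is trivial if $\alpha$ is not pure. The case $\alpha=\iota$ is an instance of a general fact.

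**Theorem 5.1.** *If all constants and all variables of $E$, free or bound, have order at most two, then the types of order at most two suffice for $E$.*

*Proof.* A *block* is a closed normal context $C$ of type $\iota$, with holes of type $\iota$, such that

- the head of its root has order at least three, and
- each node of $C$ other than the root and the holes contains a variable bound in $C$ above that node.

Let $\mathcal G$ be the set of terms of type $\iota$ generated by two kinds of operations: applying a head of order at most two, and filling a block without capture. The generation is unique. Indeed, the $t_i$ in $C[\bar t]$ are the topmost non-root nodes that contain no variable bound above them in $C[\bar t]$.

Every term of type $\iota$ whose loose variables have type $\iota$ belongs to $\mathcal G$. This follows by induction. If the head has order at least three, cut the term at the nodes just described. The loose variables are leaves and are therefore cut off, so what remains is a block.

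For $t\in\mathcal G$, let $\varphi(t)$ result from replacing each block $C$ by a fresh variable $H_C$, applied to the contents of the holes. The set $\mathcal G$ is closed under replacing loose variables of type $\iota$ by members of $\mathcal G$. By unique generation, $\varphi$ commutes with such replacements.

Let $\varrho$ unify $E$. For each variable $Y$ of $E$ with $\varrho Y=\lambda\bar u.\,t$, put $\sigma Y=\lambda\bar u.\,\varphi(t)$. Each side of a constraint has the form $\lambda\bar z.\,s$, where $s$ contains no λ. Induction on $s$ gives $\varrho s\in\mathcal G$ and $\sigma s=\varphi(\varrho s)$. So $\sigma$ is a unifier. Its auxiliary variables have order at most two, and the bindings $H_C\mapsto\lambda\bar v.\,C[\bar v]$ instantiate it to $\varrho$. ∎

The next lemma completes the proof of Theorem 3.2.

**Lemma 5.2.** *If $\alpha\neq\iota$ is pure, the thin types suffice for $E_\alpha$.*

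*Proof.* Let $\varrho$ be a unifier. In $\varrho F$ and $\varrho X$, call a variable *inner* if it is the parameter of the term or is bound by a node whose head is an inner variable. Call a node *inner* if its head is an inner variable or $\mathsf a$, and *outer* otherwise. Inner variables have pure types, so inner nodes have at most one child.

We first separate the inner from the outer nodes. Write an outer node as $t=Q[t_1,\dots,t_n]$, where $Q$ consists of outer nodes and each $t_i$ has an inner root. We recursively define a new variable $h_t$ and terms
$$A_t=h_t\,A_1\ldots A_n,\qquad Z_t=\lambda e_1\ldots e_n.\,Q[Z_1,\dots,Z_n],$$
where $Z_t$ has the type of $h_t$ and filling a context may capture variables.

- If $t_i$ has no outer node, let $A_i=t_i$ and $Z_i=e_i$.
- Otherwise $t_i=P[t']$, where $P$ is a chain of inner nodes and $t'$ is outer. Let $A_i=\lambda h_{t'}.\,P[A_{t'}]$ and $Z_i=e_i\,Z_{t'}$.

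The type of $h_t$ is thin. The loose variables of $A_t$ are $h_t$ and inner variables loose in $t$. Those of $Z_t$ are non-inner variables loose in $t$. By induction, $A_t[Z_t/h_t]=t$.

Let $Y\in\{F,X\}$. If $\varrho Y$ has no outer node, put $\sigma Y=\varrho Y$. Otherwise $\varrho Y=\lambda u.\,P[t]$, with $P$ a possibly empty chain of inner nodes and $t$ outer. Put $\sigma Y=\lambda u.\,P[A_t]$, regard $h_t$ as a fresh free variable, and let $\theta h_t=Z_t$, which is closed. Then $\theta\sigma Y=\varrho Y$.

It remains to define $\sigma G$. Let $N$ be the normal form of $(\sigma F)\,(\sigma X)$. Its heads are $\mathsf a$ and variables of thin types. Obtain $N'$ by replacing the occurrences of $\mathsf a$ by distinct new constants $\mathsf a_1,\dots,\mathsf a_m$. We claim that $\theta N'$ contains each $\mathsf a_j$ exactly once and does not contain $\mathsf a$.

Call a term *linear* if it has the form $\lambda\bar e.\,Q[Z_1,\dots,Z_n]$, where

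- the normal context $Q$ contains none of $\mathsf a$, $\mathsf a_j$, $\bar e$, and
- each $Z_i$ is $e_i$, or is $e_i\,Z'$ with $Z'$ linear and free of $\bar e$.

Every $Z_t$ is linear. Take a node of $N'$ and replace its free and loose variables by linear terms. If its head is a variable, the result reduces to $Q[N_1,\dots,N_n]$, where $N_i$ is an instance of the same kind of the $i$th child. By induction on the node, each of its constants $\mathsf a_j$ survives exactly once, and no $\mathsf a$ appears. This proves the claim.

The occurrences of $\mathsf a$ in $N$ thus correspond bijectively to those in $\theta N=(\varrho G)\,\mathsf a$. The term $(\varrho G)\,y$ is $\theta N$ with some of them replaced by $y$. Replace the corresponding occurrences in $N$ by $y$, and abstract over $y$ to obtain $\sigma G$. Then $\sigma$ is a unifier over the thin types, and $\theta\sigma G=\varrho G$. ∎

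## 6. A Dichotomy for Ground Arguments

VBN show that a flex-flex pair has a most general unifier if its arguments are bound variables or ground terms of base type [17, Section 5]. We now let closed ground arguments have parameters.

A *macro* is a closed ground term $\lambda\bar u_r.\,\Delta$ of type $\iota^r\to\iota$, with $r\ge0$, whose constants have order at most two. It *copies* if some $u_j$ occurs at least twice in $\Delta$.

**Theorem 6.1.** *Let $E=\{F\,\bar s_m\overset{?}{=}G\,\bar t_n\}$, where $F\ne G$, $m,n\ge1$, both sides have type $\iota$, and all arguments are macros.*

1. *If no argument copies, the types of order at most three suffice for $E$.*
2. *If some argument copies, every CSU of $E$ has auxiliary variables of unbounded order.*

*Proof.* (1) Let $\bar x$ and $\bar y$ be parameters for $F$ and $G$. The *unfolding* of a term replaces $\bar x$ by $\bar s$ and $\bar y$ by $\bar t$. A head is *plain* if it is among $\bar x,\bar y$ or is a constant of order at most two, and *foreign* otherwise.

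A *link* is a pair $(L,L')$ of ground terms of the same type $\iota^k\to\iota$ with equal unfoldings. The loose variables of $L$ must be among $\bar x$, and those of $L'$ among $\bar y$.

Let $u$ and $v$ be terms of type $\iota$ with equal unfoldings, where $u$ is free of $\bar y$ and $v$ is free of $\bar x$. We claim that there are links $(L_i,L'_i)$, variables $\bar c$, and a term $Q$ free of $\bar x,\bar y$ such that
$$Q[\bar L/\bar c]=u,\qquad Q[\bar L'/\bar c]=v,$$
and each loose variable of $Q$ other than $\bar c$ is loose in $u$ or $v$. We use induction on the largest number of foreign nodes on a root-to-leaf path of $u$ or $v$.

Write $u=C[\bar u]$ and $v=C'[\bar v]$, where $C$ and $C'$ have only plain heads and all $u_i$ and $v_j$ have foreign roots. The unfoldings of $C$ and $C'$ consist of plain constants and holes. Both form the plain top part of the same term, so they coincide. Since no macro copies, each hole survives at most once. The surviving $u_i$ and $v_j$ are therefore matched bijectively into pairs with equal unfoldings.

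For each erased $u_i$, add the pair consisting of $u_i$ and its unfolding. For each erased $v_j$, add the pair consisting of its unfolding and $v_j$. Give each pair a variable of type $\iota$, and put these variables into the corresponding holes of $C$ and $C'$. Abstracting both contexts over all these variables yields a link, for which we take a new variable $c$.

The two members of each pair have the same foreign head, and their corresponding children have equal unfoldings. Unfolding does not increase the number of foreign nodes on a path, so the induction hypothesis applies to the children. Restoring the common head and its binders gives a term $Q_i$ for the $i$th pair. Then $Q=c\,Q_1\ldots Q_k$ proves the claim.

Now let $\varrho F=\lambda\bar x.\,u$ and $\varrho G=\lambda\bar y.\,v$ form a unifier. The substitution
$$\{F\mapsto\lambda\bar x.\,H\,\bar L,\ \ G\mapsto\lambda\bar y.\,H\,\bar L'\}$$
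is a unifier in which $H$ has order at most three. The binding $H\mapsto\lambda\bar c.\,Q$ instantiates it to $\varrho$.

(2) By symmetry, assume that $d=s_1=\lambda\bar u_r.\,\Delta$ copies $u_1$. Let $\mathcal T$ suffice for $E$. By Lemma 3.4(1), it is enough to show that $\mathcal T$ represents $\kappa_k$ for every odd $k$.

The η-long form of $K:\kappa_k$ is a single chain of nodes ending at odd depth. Let $R$ be a skeleton of $K$ without padding. Take $e=t_1\,\mathsf a\ldots\mathsf a$ as the first filler of the lowest $x$-node, and $\mathsf a$ for all other fillers. Let $\zeta$ be the root of this occurrence of $e$. It lies in the first argument of every $x$-node of $R$.

Fix a choice $w_0$ for $\zeta$. Obtain $T$ from $R[d/x]$ by replacing the copy of $e$ at $(\zeta,w_0)$ by $y_1\,\mathsf a\ldots\mathsf a$. Then
$$\varrho=\{F\mapsto\lambda x\,x_2\ldots x_m.\,R,\ \ G\mapsto\lambda\bar y.\,T\}$$
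is a unifier. Take a unifier $\sigma$ over $\mathcal T$ and a substitution $\theta$ that instantiates it to $\varrho$. Put
$$S=(\sigma F)\,x\,s_2\ldots s_m,\qquad S^*=(\sigma G)\,(\lambda\bar v.\,\mathsf m\,(t_1\,\bar v))\,t_2\ldots t_n.$$
Then $\theta S=R$, and $S^*$ is a marking of $S[d/x]$ because $\sigma$ is a unifier. Moreover, $\theta S^*$ is $R[d/x]$ with a single mark, at $(\zeta,w_0)$.

By Lemma 4.6(2), the sum $\sum_\xi\mu(p_\xi,w|\xi)$ over the $\mathsf c$-nodes directly above $\zeta$ is $1$ for $w=w_0$ and $0$ otherwise. Choose $\xi$ with $\mu(p_\xi,w_0|\xi)=1$. If $\xi$ did not see some $\mathsf b$-node above it, we could change the corresponding entry of $w_0$ to another slot of $u_1$, and the sum would stay positive. So $\xi$ is full.

All $\mathsf b$-nodes lie above $\xi$. By Lemma 4.3, they are full and have distinct labels. By Lemma 4.5, $\mathcal T$ represents $\kappa_k$. ∎

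## 7. Discussion and Related Work

Our results touch three lines of research.

The first concerns procedures that enumerate CSUs. The JP [8] and VBN [17] procedures introduce arbitrary types through iteration, and that of Snyder and Gallier [16] through its choice of heads. Their completeness theorems show that allowing all types is enough. Theorem 3.2 supplies a converse that is independent of the procedure. Huet [6] showed that minimal CSUs need not exist in third-order languages, a result about redundancy rather than types. Pietrzykowski [15] gave a complete procedure within the second-order language. Theorem 5.1, which may be folklore, says that unifiers of higher order add nothing there.

The second line concerns fragments whose flex-flex pairs have most general unifiers. It includes patterns [11], functions-as-constructors [10], solid terms [17], and the deterministic higher-order patterns recently treated by Niederhauser and Middeldorp [12, 13]. VBN observe that $F\,X\overset{?}{=}G\,\mathsf a$ has no finite CSU, and they suggest presenting infinite CSUs by regular grammars. A finite grammar over simple types mentions only finitely many types, even if it can create fresh variables. By Corollary 3.5, no such grammar presents a CSU of this pair when $X$ is functional.

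The third line is the study of retracts of simple types, by de'Liguoro, Piperno, and Statman [3] and Padovani [14], among others. The constructions in Lemma 2.4 and the counting argument in Lemma 3.4(1) are standard. Labeling subterms to follow them through reduction goes back to Lévy [9], and the nodes that a labeled node sees resemble a view in Hyland and Ong's game semantics [7]. What we add is the use of copying to force these views to be full, and the extraction of a retraction from them.

Two limits of our lower bounds deserve mention. They concern CSUs, which must cover unifiers with free variables of every type. We do not claim that a prover needs all these unifiers to find a refutation.

The bounds are also specific to simple types. Dougherty [4] uses type variables to postpone the choice of types. If auxiliary variables may have type variables in their types, and instantiation may replace these by arbitrary types, the obstacle disappears.

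**Proposition 7.1.** *In this polymorphic sense, every simply typed problem has a CSU whose auxiliary variables have types of the forms $A$, $A\to B\to C$, and $(A\to B)\to C$, where $A$, $B$, and $C$ are type variables or $\iota$.*

*Proof.* We use the familiar reflection and reification maps [2]. Let $[\iota]=\iota$. For each function type $\tau=\alpha\to\beta$, take a type variable $[\tau]$ and free variables $\mathit{App}_\tau:[\tau]\to[\alpha]\to[\beta]$ and $\mathit{Lam}_\tau:([\alpha]\to[\beta])\to[\tau]$. Let $\uparrow_\iota$ and $\downarrow_\iota$ be the identity, and define
$$\uparrow_\tau z=\lambda u.\uparrow_\beta(\mathit{App}_\tau\,z\,(\downarrow_\alpha u)),\qquad\downarrow_\tau f=\mathit{Lam}_\tau\,(\lambda z.\downarrow_\beta(f\,(\uparrow_\alpha z))).$$
In a given unifier, replace each auxiliary variable $K:\tau$ by $\uparrow_\tau K'$, with $K':[\tau]$ fresh. The result is a unifier of the required form. Instantiating each $[\tau]$ by $\tau$, each $\mathit{App}_\tau$ and $\mathit{Lam}_\tau$ by the identity, and each $K'$ by $K$ recovers the given one. ∎

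## 8. Conclusion

We determined the sets of simple types over which $F\,X\overset{?}{=}G\,\mathsf a$ has a CSU, for every type of $X$ over one base type. For $X:\iota\to\iota\to\iota$, this pair needs all types up to retracts of products, so the unbounded types of the iteration binding are inherent in simply typed full unification. For distinct heads applied to macros, the order is unbounded exactly when an argument copies and both heads have arguments.

It remains open how to extend this dichotomy to arguments of higher order and to pairs with equal heads. We also do not know whether the three type shapes of Proposition 7.1 can be turned into an efficient set of bindings.
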